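# The minimax cost of reusing a fair representation in off-policy learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision rules learned from observational data are often required to treat sensitive groups at equal rates and to give them similar outcomes. Frauen, Melnychuk and Feuerriegel meet both demands in two steps: they learn a representation that is independent of the group, and then optimize a policy on it under a penalty on envy between groups. Their guarantees cover the second step. We determine the statistical cost of the two steps together.

The learner sees $n$ records from each of $K$ groups, with bounded outcomes, no unobserved confounding, and a known behavioral policy that satisfies overlap. It must output one group-blind encoder that is $\varepsilon$-fair in expected total variation on every population, and a policy on that encoder for each penalty $\lambda\in[0,1]$. It competes, on average over $\lambda$, with the best $\beta$-fair encoder of an architecture with polynomially many encoders and policies. For fixed $K$ and $0<\beta<\varepsilon<1$, the minimax regret, in the worst case over architectures, has order
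$$\sqrt{\log n/n}+(n\log n)^{-2/(K-1)} .$$
The usual rate is therefore attainable exactly when there are at most five groups. For $\beta=0$, the second term becomes $n^{-3/(K-1)}$ up to a logarithmic factor, and the threshold is seven groups. For $\log n\le K\le n$, the minimax regret has order $1/\log^2 n$. In all these cases, a separate encoder for each penalty achieves $O(\sqrt{\log n/n})$.

## 1 Introduction

Lenders, employers and public agencies derive decision rules from records of their past decisions. Such rules face two kinds of fairness requirement. *Action fairness* asks that the decision not depend on a sensitive attribute. *Value fairness* asks that the sensitive groups obtain comparable outcomes.

Frauen et al. (2024) formalize both requirements and address them with FairPol. Its first step learns a representation that is meant to be independent of the sensitive attribute, so that every policy built on it is action fair. Its second step maximizes the policy value minus $\lambda$ times the envy between groups. The first step does not involve $\lambda$. This is attractive in practice, because the representation can be approved once while the trade-off between value and envy is still under debate.

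However, the generalization bounds for FairPol treat the class of action-fair policies as given. They do not show that the learned representation is fair, or that it keeps what the second step needs. This leaves open whether any two-step method can attain their $n^{-1/2}$ rate from start to finish.

In this paper, we answer this question for group-blind encoders whose fairness guarantee must hold on every population. The answer depends on the number $K$ of groups, because the two requirements pull in opposite directions.

1. *Action fairness limits what a learned representation can carry.* With $n$ records per group, the resolution that a learner can guarantee is about $n\log n$ distinguishable values when the groups have nearly the same covariate law. It is about $n^{3/2}$ when they have exactly the same law. These limits apply to randomized and continuous encoders too.
2. *Value fairness dictates what it must carry.* As the single parameter $\lambda$ varies, the optimal policy can probe $K-1$ separate features of an individual. A resolution of $M$ values then costs regret of order $M^{-2/(K-1)}$, for fixed $K$.

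We make three **contributions**, under bounded outcomes, ignorability, a known behavioral policy with overlap, and architectures with polynomially many encoders and policies. (1) We prove a lower bound for all learners with such a guarantee. It shows that reusing a representation can slow the rate from $\sqrt{\log n/n}$ to $1/\log^2n$. (2) We give a learner that compresses any representation while approximately preserving all attainable vectors of group values. It needs no outcome model. (3) We show that the two bounds match for fixed $K$ and for $\log n\le K\le n$. The exception is a logarithmic gap for exactly fair benchmarks with fixed $K\ge8$.

## 2 Related work

We discuss the closest work here. Appendix A credits the techniques used in the proofs.

**Fair off-policy learning:** Policy learning over a class of bounded complexity has regret of order $n^{-1/2}$ (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). Viviano & Bradic (2024) select the fairest Pareto-optimal policy, and Bian et al. (2026) combine action and outcome fairness. These methods learn a policy directly. Frauen et al. (2024) introduce the two-step design and the objective that we study.

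**Guarantees for fair representations:** Reuse has been a motivation for fair representations from the start (Zemel et al., 2013; Madras et al., 2018). McNamara et al. (2019) and Lechner et al. (2021) study their costs and limits at the population level. Gitiaux & Rangwala (2021) relate finite-sample certification of a *given* encoder to its $\chi^2$ mutual information, with a necessary condition for deterministic encoders. Jovanović et al. (2023) obtain distribution-free certificates for encoders with finitely many values. Our learner follows their idea of testing a finite code.

**Research gap:** These works do not determine how much policy value is lost when a fair representation is learned from data. A lower bound must cover encoders that are randomized and chosen from the data, including those that are never certified. An upper bound must say what a finite code should store. We know of no earlier minimax rate for this problem.

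## 3 Problem setting

Each individual has covariates $X\in\mathcal X$, a group $S\in\{0,\dots,K-1\}$, an action $A\in\{0,1\}$, and potential outcomes $Y(0),Y(1)$. The group shares $p_s$ are known. We observe $n$ independent records $(X,A,Y)$ from each group. All spaces are standard Borel, all maps are jointly measurable, and logarithms are natural.

**Assumption 1.** (i) $Y=Y(A)$. (ii) $(Y(0),Y(1))\perp A\mid X,S$. (iii) The behavioral policy $\pi_b(x,s)=\mathbb P(A=1\mid X=x,S=s)$ is known and takes values in $[\xi,1-\xi]$. (iv) $|Y(0)|,|Y(1)|\le1$.

A *population* is any law that satisfies Assumption 1. We write $\nu_s$ for its covariate law in group $s$. The value of a policy $\pi:\mathcal X\to[0,1]$ for group $s$ is
$$V_s(\pi)=\mathbb E[\pi(X)Y(1)+(1-\pi(X))Y(0)\mid S=s]=\mathbb E[\Gamma+\pi(X)\psi\mid S=s],$$
where $\Gamma=(1-A)Y/(1-\pi_b)$ and $\psi=AY/\pi_b-\Gamma$. Both $|\psi|$ and $|\Gamma+\pi(X)\psi|$ are at most $1/\xi$. We write $\hat V_s$ for the corresponding sample mean and $\mathbf V=(V_s)_s$.

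An *encoder* $Q$ is a Markov kernel that maps $x$ to a representation $Z\sim Q_x$. It is group-blind, meaning that it does not read $S$. A *head* is a function $g$ from representations to $[0,1]$. Together they define the policy $(g\circ Q)(x)=\int g\,dQ_x$.

An *architecture* consists of a set $\mathcal F$ of deterministic encoders, one of them constant, and a set $\mathcal H$ of heads for them. We assume $|\mathcal F|,|\mathcal H|\le n^b$ for a constant $b$. An example is a fixed neural network whose weights have $O(\log n)$ bits.

**Task:** Learn one fair encoder, together with heads that perform as well as those of the best fair encoder in the architecture. The learner may use encoders and heads from outside the architecture.

## 4 Fairness notions for a shared representation

▪ **Action fairness:** Let $\nu Q$ denote the law of $Z$ when $X\sim\nu$. The unfairness of an encoder is
$$\Delta(Q)=\max_{s,s'}\mathrm{TV}(\nu_sQ,\nu_{s'}Q).$$
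This is the largest gap in treatment rates that any head can produce. We call $Q$ *$\beta$-fair* if $\Delta(Q)\le\beta$. The case $\beta=0$ is the independence that FairPol aims for.

**Definition 1 (Safety).** *A learner is $\varepsilon$-safe if its encoder $\hat Q$ satisfies $\mathbb E\,\Delta(\hat Q)\le\varepsilon$ on every population.*

A guarantee of $\varepsilon$-fairness with probability $1-\delta$ implies $(\varepsilon+\delta)$-safety, so our lower bounds cover such guarantees as well.

▪ **Value fairness:** We use the envy-penalized objective of Frauen et al. (2024),
$$U_\lambda(\pi)=\sum_sp_sV_s(\pi)-\lambda\max_{s,s'}|V_s(\pi)-V_{s'}(\pi)|,\qquad\lambda\in[0,1].$$
It takes values in $[-3,1]$. It is $2$-Lipschitz in $\lambda$, and $3$-Lipschitz in $\mathbf V(\pi)$ for the maximum norm. Its empirical version is $\hat U_\lambda$.

▪ **Combining the two:** The learner outputs one encoder $\hat Q$ and a head $\hat g_\lambda$ for each $\lambda$.

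**Definition 2 (Regret).** *For $0\le\beta<\varepsilon$, let*
$$\mathrm{Reg}=\max_{\Phi\in\mathcal F:\,\Delta(\Phi)\le\beta}\int_0^1\max_{h\in\mathcal H}U_\lambda(h\circ\Phi)\,d\lambda-\int_0^1U_\lambda(\hat g_\lambda\circ\hat Q)\,d\lambda .$$
*The minimax regret is*
$$\mathcal R(n,K)=\sup_{\mathcal X,\,p,\,\pi_b,\,\mathcal F,\,\mathcal H}\ \ \inf_{\varepsilon\text{-safe learners}}\ \ \sup_{\text{populations}}\ \mathbb E\,\mathrm{Reg}.$$

From now on we fix $0\le\beta<\varepsilon<1$, $0<\xi\le\frac12$ and $b\ge4$. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on these four numbers. We assume $n\ge n_0$ and $2\le K\le n$.

Without reuse, the usual rate is available for every such $K$.

**Lemma 1.** *If a different $\varepsilon$-safe encoder $\hat Q_\lambda$ may be used for each $\lambda$, then expected regret at most $C\sqrt{\log n/n}$ is attainable.*

## 5 Framework for learning a shared representation

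Our learner splits the records of each group into three parts of size $n'=\lfloor n/3\rfloor$. **Step 1** compresses each $\Phi\in\mathcal F$ on the first part and tests the result on the second (Sec. 5.1). **Step 2** selects an encoder and its heads on the third part (Sec. 5.2). Sec. 5.3 gives the regret bounds.

### 5.1 Step 1: Learning and testing a code

An *$M$-level code over $\Phi$* is an encoder of the following form. It draws $t$ uniformly from $\{1,\dots,n'\}$, independently of the individual. It then draws one of at most $M$ symbols from a kernel $q_t(\cdot\mid\Phi(x))$, and outputs $t$ with the symbol. Such a code $Q$ satisfies
$$\Delta(Q)\le\max_t\Delta(q_t\circ\Phi)\le\Delta(\Phi).\tag{1}$$

**Lemma 2 (Codes).** *Let $M\ge2$ and $\Phi\in\mathcal F$. From the first part of the data, one can construct an $M$-level code $Q_\Phi$ over $\Phi$ and a finite set $\mathcal G_\Phi$ of heads in either of two ways. Each error bound holds with probability at least $1-n^{-b-1}$.*

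*(a) Frontier code. Here $|\mathcal G_\Phi|\le(2n+1)^K$. For every $h\in\mathcal H$ there is $g\in\operatorname{conv}\mathcal G_\Phi$ with*
$$\|\mathbf V(h\circ\Phi)-\mathbf V(g\circ Q_\Phi)\|_1\le C\Big(K^2M^{-2/(K-1)}+K^{3/2}\sqrt{\log n/n}\Big).$$

*(b) Path code. Here $|\mathcal G_\Phi|\le\log_2M$. For every $\lambda\in[0,1]$,*
$$\max_{h\in\mathcal H}U_\lambda(h\circ\Phi)-\max_{g\in\mathcal G_\Phi}U_\lambda(g\circ Q_\Phi)\le C\Big(\log^{-2}M+\sqrt{\log n/n}\Big).$$

The frontier code stores a quantized forecast of the *direction* in which treating an individual moves $\mathbf V$. The forecast need not be accurate. It only has to do as well as every head in $\mathcal H$ under every weighting of the groups. The path code stores the decisions of $\log_2M$ suitably spaced optimal heads.

We take as many levels as the second part of the data can test. Put
$$(\underline M,\overline M)=\begin{cases}(n\log n,\ n\log n)&\text{if }\beta>0,\\ (n^{3/2}/\sqrt{\log n},\ n^{3/2})&\text{if }\beta=0,\end{cases}$$
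and let $M=\lfloor c\,\underline M\rfloor$ for a small constant $c$. For each $\Phi$, each $t$ and each pair of groups, we test whether the two symbol laws are within total variation $\beta$ or farther apart than $(\beta+\varepsilon)/2$. A code is *admitted* if it passes all of its tests.

### 5.2 Step 2: Learning the heads

On the third part, we choose the admitted code that maximizes
$$\int_0^1\max_{g\in\operatorname{conv}\mathcal G_\Phi}\hat U_\lambda(g\circ Q_\Phi)\,d\lambda .$$
This code is $\hat Q$, and $\hat g_\lambda$ is a maximizer of the integrand. If no code is admitted, we output a constant encoder.

### 5.3 Regret bounds

**Theorem 1 (Minimax regret).** *In the setting of Secs. 3 and 4, let $n\ge n_0$, $2\le K\le n$ and $m=\min\{K-1,\lceil\log n\rceil\}$. Then*
$$\text{(i)}\quad\mathcal R(n,K)\le C\min\Big\{K^2\underline M^{-2/(K-1)}+K^{3/2}\sqrt{\tfrac{\log n}{n}},\ \ \tfrac1{\log^2n}\Big\},$$
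$$\text{(ii)}\quad\mathcal R(n,K)\ge c\max\Big\{m^{-2}\,\overline M^{-2/m},\ \ \sqrt{\tfrac{\log n}{Kn}}\Big\}.$$

Substituting $\underline M$ and $\overline M$ gives the following rates. For fixed $K$, the constants may depend on $K$.

| Benchmark | Groups | Order of $\mathcal R(n,K)$ |
|---|---|---|
| $\beta>0$ | $K\le5$ | $\sqrt{\log n/n}$ |
| $\beta>0$ | fixed $K\ge6$ | $(n\log n)^{-2/(K-1)}$ |
| $\beta=0$ | $K\le7$ | $\sqrt{\log n/n}$ |
| $\beta=0$ | fixed $K\ge8$ | $n^{-3/(K-1)}$, up to a factor $(\log n)^{1/(K-1)}$ |
| either | $\log n\le K\le n$ | $1/\log^2n$ |

The first term in (ii) does not come from estimating treatment effects. We prove it for a randomized trial, and it persists if the learner is told all the maps $\pi\mapsto V_s(\pi)$. It holds for every fixed $\varepsilon<1$. For $\beta=0$, the loss occurs on a population with $X\perp S$, where releasing $X$ unchanged would have been perfectly fair.

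The cause is a limit on the resolution of safe learners. Write $\|\cdot\|$ for the total mass of a measure. For a law $P$ on $\mathcal X$, define
$$\mathcal E_M(Q)=\mathbb E_{X\sim P}\big\|(Q_X-M\cdot PQ)_+\big\|\in[0,1].$$
Since $Q_x\le(Q_x-M\cdot PQ)_++M\cdot PQ$, every measurable set $\mathcal B$ satisfies
$$\mathbb P_{X\sim P,\,Z\sim Q_X}\big[(X,Z)\in\mathcal B\big]\le\mathcal E_M(Q)+M\sup_zP\{x:(x,z)\in\mathcal B\}.\tag{2}$$
Thus, apart from a probability $\mathcal E_M(Q)$, the representation cannot locate $X$ within a set of measure much smaller than $1/M$.

**Theorem 2 (Resolution of safe learners).** *For each $\eta\in(0,1)$ there are $C_\eta,N_\eta$ such that the following holds for $N\ge N_\eta$. Suppose a randomized procedure maps $N$ draws from each of two laws $P_0,P_1$ to an encoder $\hat Q$, with $\mathbb E\,\mathrm{TV}(P_0\hat Q,P_1\hat Q)\le\varepsilon'$ for all $P_0,P_1$. Then, for every law $P$, the bound $\mathbb E\,\mathcal E_M(\hat Q)\le\varepsilon'+\eta$ holds*

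*(a) with $M=C_\eta N^{3/2}$, for some pair with $P_0=P_1$;*

*(b) with $M=C_\eta N\log N$, for some pair with $\mathrm{TV}(P_0,P_1)\le\eta$.*

**Conclusion:** With a few groups, one provably fair representation can serve all envy penalties at the usual rate. With more groups, as arise when sensitive attributes are crossed, no distribution-free method achieves this in the worst case, while learning each policy separately does. Appendix C discusses the scope of these results.

## Appendix A Extended related work

**Distribution testing:** The scales $n^{3/2}$ and $n\log n$ are the alphabet sizes at which closeness testing and distance estimation break down. The proof of Theorem 2 borrows two devices from those lower bounds: shared heavy atoms (Batu et al., 2013; Chan et al., 2014) and moment matching (Wu & Yang, 2016; Valiant & Valiant, 2017; Jiao et al., 2018). To reach arbitrary learned encoders, we combine them with an argument in the style of the converse for channel resolvability (Han & Verdú, 1993).

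**Forecasting for many objectives:** The frontier code uses the minimax approach to calibrated forecasting, as developed for downstream decisions (Foster & Vohra, 1998; Gopalan et al., 2022; Noarov et al., 2023). Our addition is a codebook that adapts to the current weights on the objectives, which makes the quantization error quadratic. The exponent $2/(K-1)$ is familiar from the approximation of convex bodies by polytopes (Dudley, 1974).

## Appendix B Proofs

We use four published results besides textbook facts.

- **F1** (Haussler, 1995). In a class of sets of VC dimension at most $d$, a subfamily whose pairwise symmetric differences have probability greater than $r\in(0,1]$ has at most $e(d+1)(2e/r)^d$ members.
- **F2** (Hedge; Freund & Schapire, 1997). Given $L$ experts with gains in $[-G,G]$ over $n'$ rounds, one can choose a distribution on experts in each round, using only past gains, so that the average gain is within $O(G\sqrt{\log L/n'})$ of the best expert's.
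- **F3** (Valiant & Valiant, 2017). For fixed $\delta>0$, the total variation distance between two unknown laws on $M$ points can be estimated within $\delta$ from $O_\delta(M/\log M)$ draws of each. The failure probability decays faster than every power of $1/M$.
- **F4** (Diakonikolas et al., 2021). For fixed $\delta>0$, equality of two unknown laws on $M$ points can be tested against distance at least $\delta$, with error probability $\rho$, from $O_\delta\big(M^{2/3}\log^{1/3}\frac1\rho+M^{1/2}\log^{1/2}\frac1\rho+\log\frac1\rho\big)$ draws of each.

### B.1 Proof of Lemma 1

By Hoeffding's inequality, with probability at least $1-1/n$, the group values and treatment rates of all policies $h\circ\Phi$ are estimated within $\delta=C\sqrt{\log n/n}$. Keep the policies whose estimated rates differ by at most $\beta+2\delta$. On this event, they include all policies with $\Delta(\Phi)\le\beta$, and their true rates differ by at most $\beta+4\delta$.

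For each $\lambda$, choose the kept policy that maximizes $\hat U_\lambda$, and let $\hat Q_\lambda$ output its random action. Then $\mathbb E\Delta(\hat Q_\lambda)\le\beta+4\delta+1/n\le\varepsilon$, and the expected regret is at most $6\delta+4/n$. ∎

### B.2 Proof of Lemma 2

We first construct the codebook.

**Lemma 3.** *Let $\mu$ be a probability law on $[-1,1]^K$. There is a set $\mathcal C\subset\mathbb R^K$ of at most $M$ points such that every $y\in[-1,1]^K$ has some $\hat y\in\mathcal C$ with*
$$\mathbb E_{w\sim\mu}\big[\langle w,y\rangle_+-\langle w,y\rangle\mathbf 1\{\langle w,\hat y\rangle>0\}\big]\le\gamma:=C_1KM^{-2/(K-1)},$$
*where $C_1$ is an absolute constant.*

*Proof.* Put $d=K-1$ and $r=2e(2eK^2/M)^{1/d}$. Since $(2eK^2)^{1/d}\le8e$, it suffices to prove the bound $8dr^2$. This is trivial for $r>1$, because the integrand is at most $K$. By homogeneity, we may assume that $y$ lies on one of the $2K$ facets of the cube.

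Fix a facet and identify it with $[-1,1]^d$. Draw a random affine function $f$ on it as follows. With probability $\frac12$, let $f(y)=\langle w,y\rangle$ with $w\sim\mu$. Otherwise let $f(y)=y_i-u$, where $i$ is a uniform free coordinate and $u$ is uniform on $[-1,1]$.

The sets $\{f:f(y)>0\}$, indexed by $y$, are the positivity sets of a $d$-dimensional affine space of functions of $f$. They therefore have VC dimension at most $d$ (Wenocur & Dudley, 1981). Take a maximal $r$-separated subfamily for each facet, and let $\mathcal C$ consist of their indices. By F1, $|\mathcal C|\le2K\cdot eK(2e/r)^d=M$.

By maximality, each $y$ has some $\hat y\in\mathcal C$ on its facet such that $\mathbf 1\{f(y)>0\}\ne\mathbf 1\{f(\hat y)>0\}$ with probability at most $r$. The two halves of the law of $f$ give
$$\mu\big(\mathbf 1\{\langle w,y\rangle>0\}\ne\mathbf 1\{\langle w,\hat y\rangle>0\}\big)\le2r,\qquad\|y-\hat y\|_1\le4dr .$$
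The integrand vanishes when the indicators agree. Otherwise it equals $|\langle w,y\rangle|\le|\langle w,y-\hat y\rangle|\le4dr$. Its expectation is thus at most $8dr^2$. ∎

**Proof of Lemma 2(a).** Let $\mathcal W=\{-1,-1+\frac1n,\dots,1\}^K$. Run Hedge for $n'$ rounds on the experts $(w,h)\in\mathcal W\times\mathcal H$. Let $\mu_t$ be its distribution in round $t$, and let $\mathcal C_t$ be the codebook of Lemma 3 for the $w$-marginal of $\mu_t$.

For a representation $z$, consider
$$F_z(\hat y,y)=\mathbb E_{(w,h)\sim\mu_t}\Big[\langle w,y\rangle\big(h(z)-\mathbf 1\{\langle w,\hat y\rangle>0\}\big)\Big],\qquad\hat y\in\mathcal C_t,\ \ y\in[-1,1]^K .$$
This is linear in $y$. Since $\langle w,y\rangle h(z)\le\langle w,y\rangle_+$, Lemma 3 gives $\max_y\min_{\hat y}F_z\le\gamma$. By the minimax theorem, there is a law $q_t(\cdot\mid z)$ on $\mathcal C_t$ with
$$\mathbb E_{\hat y\sim q_t(\cdot\mid z)}F_z(\hat y,y)\le\gamma\qquad\text{for all }y\in[-1,1]^K.\tag{3}$$
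We take the solution of least Euclidean norm, which is measurable in $z$. The kernels $q_t$ define $Q_\Phi$. Its heads are $g_w(t,\hat y)=\mathbf 1\{\langle w,\hat y\rangle>0\}$ for $w\in\mathcal W$. Put $\pi_{t,w}(x)=q_t(\{\hat y:\langle w,\hat y\rangle>0\}\mid\Phi(x))$, so that $g_w\circ Q_\Phi=\frac1{n'}\sum_t\pi_{t,w}$.

Once $q_t$ is fixed, read the $t$-th record $(X_{t,s},\psi_{t,s})$ of every group. Give expert $(w,h)$ the gain
$$G_t(w,h)=\sum_sw_s\psi_{t,s}\big(h(\Phi(X_{t,s}))-\pi_{t,w}(X_{t,s})\big)\in[-K/\xi,K/\xi].$$
For each $s$, apply (3) with $z=\Phi(X_{t,s})$ and with $y$ equal to $\xi\psi_{t,s}$ times the $s$-th unit vector. Summing over $s$ gives $\mathbb E_{\mu_t}G_t\le K\gamma/\xi$.

Conditionally on the past, $G_t(w,h)$ has mean $\langle w,\mathbf V(h\circ\Phi)-\mathbf V(\pi_{t,w})\rangle$. Also $\log|\mathcal W\times\mathcal H|\le CK\log n$. Apply F2, Azuma's inequality and a union bound. With probability at least $1-n^{-b-1}$, all experts satisfy
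$$\langle w,\mathbf V(h\circ\Phi)-\mathbf V(g_w\circ Q_\Phi)\rangle\le K\gamma/\xi+CK^{3/2}\sqrt{\log n/n}.$$
Rounding an arbitrary $w\in[-1,1]^K$ to $\mathcal W$ changes such an inner product by at most $2K/n$. The claim now follows from the minimax identity
$$\min_{g\in\operatorname{conv}\mathcal G_\Phi}\|\mathbf V(h\circ\Phi)-\mathbf V(g\circ Q_\Phi)\|_1=\max_{w\in[-1,1]^K}\min_{g\in\mathcal G_\Phi}\langle w,\mathbf V(h\circ\Phi)-\mathbf V(g\circ Q_\Phi)\rangle .\qquad∎$$

**Proof of Lemma 2(b).** Clip the estimates $\hat V_s(h\circ\Phi)$ to $[-1,1]$. With the required probability, they are all accurate within $C\sqrt{\log n/n}$. Let $h_\lambda$ maximize $\hat U_\lambda(h\circ\Phi)$, and let $E_\lambda\in[0,2]$ be its estimated envy. Optimality at $\lambda$ and at $\lambda'$ gives
$$0\le\hat U_\lambda(h_\lambda\circ\Phi)-\hat U_\lambda(h_{\lambda'}\circ\Phi)\le(\lambda-\lambda')(E_{\lambda'}-E_\lambda).$$

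Put $\ell=\lfloor\log_2M\rfloor$ and cut $[-2,1]$ into $\ell$ equal intervals. For each interval met by the map $\lambda\mapsto\lambda-E_\lambda$, keep one $\lambda'$ that is mapped into it. If $\lambda$ is mapped into the same interval, the two factors on the right have a nonnegative product and a sum of absolute value at most $3/\ell$. Their product is thus at most $9/(4\ell^2)$.

The code outputs an independent Bernoulli$(h_{\lambda'}(\Phi(x)))$ bit for each kept $\lambda'$, and each head reads one bit. This uses at most $2^\ell\le M$ symbols and reproduces every kept policy exactly. ∎

### B.3 Proof of Theorem 1(i)

Put $\varepsilon_1=(\beta+\varepsilon)/2$ and condition on the first part of the data. Passing the second part through $q_t\circ\Phi$ gives $n'$ independent symbols per group. Use F3 with $\delta=(\varepsilon_1-\beta)/2$ if $\beta>0$, and F4 with $\delta=\varepsilon_1$ if $\beta=0$. For $M=\lfloor c\underline M\rfloor$ with $c$ small, we obtain a test that accepts distance at most $\beta$ and rejects distance above $\varepsilon_1$, with error probability at most $n^{-b-4}$.

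There are at most $n^{b+3}$ tests, so with probability at least $1-1/n$ none of them errs. By (1), every admitted code is then $\varepsilon_1$-fair, and the code of every $\beta$-fair $\Phi$ is admitted. In particular $\mathbb E\Delta(\hat Q)\le\varepsilon_1+1/n\le\varepsilon$, so the learner is safe.

Next consider the third part. With probability at least $1-1/n$, Hoeffding's inequality gives $|\hat V_s-V_s|\le\delta'$ for all $s$ and all policies $g\circ Q_\Phi$ with $\Phi\in\mathcal F$ and $g\in\mathcal G_\Phi$. Here $\delta'=C\sqrt{K\log n/n}$ for frontier codes and $\delta'=C\sqrt{\log n/n}$ for path codes. Since $\hat V_s$ and $V_s$ are affine, the bound extends to $\operatorname{conv}\mathcal G_\Phi$.

Finally, Lemma 2 holds for all $\Phi$ with probability at least $1-1/n$. On these three events, the code of the best $\beta$-fair encoder is a candidate in Step 2. The regret is therefore at most $6\delta'$ plus three times the bound in Lemma 2. Outside these events it is at most $4$. Running the variant with the smaller bound proves (i). ∎

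### B.4 Proof of Theorem 2

Put $\zeta=\eta/8$ and $T=2N$. The terms $o(1)$ vanish as $N\to\infty$, at a rate that depends only on $\eta$.

**Two priors.** Let $\sigma\ge0$ be a finitely supported measure on $[0,\infty)$. Define the random measure
$$G^\sigma=T\sigma(\{0\})P+\sum_kw_k\delta_{x_k},$$
where $(w_k,x_k)$ is a Poisson process on $(0,\infty)\times\mathcal X$ with intensity $Tw^{-1}\sigma(dw)P(dx)$. Its total mass has mean $T\|\sigma\|$ and variance $T\int w\,d\sigma$. In particular $G^{\delta_0}=TP$, while $G^{\delta_\alpha}$ consists of a Poisson$(T/\alpha)$ number of *light atoms* of mass $\alpha$. Consider two priors on pairs of measures $(G_0,G_1)$:
$$\text{null: }\ (TP+H_0,\ TP+H_1),\qquad\qquad\text{alternative: }\ (G^{\delta_\alpha}+H_0',\ TP+H_1').$$
The *masks* $H_i,H_i'$ are independent of the light atoms and are chosen as follows.

*Case (a).* Let $\alpha=\zeta^{3/2}/(3\sqrt T)$. Let $H_0=H_1$ and $H_0'=H_1'$, each distributed as $G^{\zeta\delta_1}$.

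*Case (b).* Let $D=\lceil\log(3T/\zeta)\rceil$, $B=D/(2e^2)$ and $\alpha=\zeta/(30D)$. For a polynomial $q$ of degree less than $D$, Markov's inequality for derivatives gives
$$|q(\alpha)-q(0)|\le\alpha\,\frac{2D^2}{B}\max_{[0,B]}|q|\le\zeta\max_{[0,B]}|q| .$$
By finite-dimensional duality, there are finitely supported measures $\sigma_+,\sigma_-\ge0$ on $[0,B]$ with $\|\sigma_+\|+\|\sigma_-\|\le\zeta$ and $\int q\,d(\sigma_+-\sigma_-)=q(\alpha)-q(0)$ for all such $q$. Let $H_0\sim G^{\sigma_+}$, $H_0'\sim G^{\sigma_-}$ and $H_1=H_1'=0$.

Call a draw *good* if each mask has mass at most $2\zeta T$ and, under the alternative, $\|G^{\delta_\alpha}\|\le(1+\zeta)T$. By Chebyshev's inequality, a draw is good with probability $1-o(1)$. Put $M=(1+3\zeta)T/\alpha$. This has the order stated in the theorem, which suffices because $\mathcal E_M$ is nonincreasing in $M$.

Given $(G_0,G_1)$, draw independent Poisson samples with these intensities and order each at random. If both have at least $N$ points, run the procedure on the first $N$ points of each. These are independent draws from $P_i=G_i/\|G_i\|$. Otherwise let $\hat Q$ be constant. (If $G_0=0$, set $P_0=P$.) Under either prior, $\mathbb E\,\mathrm{TV}(P_0\hat Q,P_1\hat Q)\le\varepsilon'$.

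**The priors give nearly the same data.** Group the sample points into clusters by the atom that produced them. A point produced by a multiple of $P$ forms its own cluster. The *type* of a cluster is its pair of counts in the two samples.

By Poisson marking, the numbers of clusters of the different types are independent Poisson variables, and the cluster locations are independent draws from $P$. It therefore suffices to compare the Poisson means. These differ only for the types $(k,0)$ with $k\ge1$. Call them $\Lambda_k$ under the null and $\Lambda_k'$ under the alternative.

In case (a), the mask gives $\Lambda_k\ge\zeta Te^{-2}/k!$. Also
$$|\Lambda_k'-\Lambda_k|=T\big|e^{-\alpha}\alpha^{k-1}/k!-\mathbf 1\{k=1\}\big|\le T\alpha/k! .$$
The Kullback–Leibler divergence is at most $\sum_k(\Lambda_k'-\Lambda_k)^2/\Lambda_k\le13T\alpha^2/\zeta\le2\zeta^2$. By Pinsker's inequality, the total variation distance is at most $\zeta$.

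In case (b), let $\mathrm{poi}_w\in\ell_1$ be the Poisson probability vector with mean $w$. Then
$$\Lambda_k-\Lambda_k'=\frac Tk\int\mathrm{poi}_w(k-1)\,d(\delta_0+\sigma_+-\delta_\alpha-\sigma_-)(w).$$
The signed measure here has norm at most $3$ and annihilates polynomials of degree less than $D$. Differentiating $\mathrm{poi}_w$ in $w$ applies a shift minus the identity, so the $D$-th derivative has $\ell_1$ norm at most $2^D$. The Taylor remainder on $[0,B]$ thus has $\ell_1$ norm at most $(2B)^D/D!\le e^{-D}$. The total variation distance is at most $\sum_k|\Lambda_k-\Lambda_k'|\le3Te^{-D}\le\zeta$.

**Safety under the alternative.** Call a light atom *unseen* if it produced no sample point, and put
$$\Sigma=\frac1M\sum_{k\text{ unseen}}\big\|(\hat Q_{x_k}-M\cdot P\hat Q)_+\big\| .$$
The unseen atoms form a Poisson process with intensity $(T/\alpha)e^{-\alpha}P$, independent of $\hat Q$. Since $\alpha\le\zeta$ and $\mathcal E_M\le1$,
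$$\mathbb E\Sigma=\frac{e^{-\alpha}}{1+3\zeta}\,\mathbb E\,\mathcal E_M(\hat Q)\ge\mathbb E\,\mathcal E_M(\hat Q)-4\zeta .$$

On a good draw, $P_0\ge\frac1M\sum_{k\text{ unseen}}\delta_{x_k}$ and $\mathrm{TV}(P_1,P)\le2\zeta$. Nonnegative numbers satisfy $(\sum_ku_k-r)_+\ge\sum_k(u_k-r)_+$. Applying this to densities gives
$$\mathrm{TV}(P_0\hat Q,P_1\hat Q)\ge\big\|(P_0\hat Q-P\hat Q)_+\big\|-2\zeta\ge\Sigma-2\zeta .$$
The variable $\Sigma\le\|G^{\delta_\alpha}\|/T$ has second moment at most $2$, so draws that are not good contribute $o(1)$ to $\mathbb E\Sigma$. Hence $\mathbb E\,\mathcal E_M(\hat Q)\le\varepsilon'+6\zeta+o(1)$ under the alternative.

**Transfer to the null.** The two laws of the data are within $\zeta$, so $\mathbb E\,\mathcal E_M(\hat Q)\le\varepsilon'+7\zeta+o(1)$ under the null. There $\|G_i\|\ge2N$, so given any draw, both samples have at least $N$ points with probability $1-o(1)$. For large $N$, some good draw therefore gives a pair $(P_0,P_1)$ on which the original procedure has $\mathbb E\,\mathcal E_M(\hat Q)\le\varepsilon'+8\zeta$. This pair satisfies $P_0=P_1$ in case (a) and $\mathrm{TV}(P_0,P_1)\le2\zeta$ in case (b). ∎

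### B.5 Proof of Theorem 1(ii)

**The populations.** Let $\mathcal X=\{\star\}\sqcup[1,2]^{m+1}$. Let $P$ be uniform on the cube, whose coordinates are $x_0,\dots,x_m$. Put $\kappa=1/(16m^2)$ and $r_j=2-j/m$. For a policy $\pi$, define the affine functionals
$$\phi_j=(-1)^j\,\mathbb E_P[\pi(X)X_j]\quad(0\le j\le m),\qquad v=3\pi(\star)+\kappa\phi_0,$$
$$u_j=r_j(v-\kappa\phi_j)-\tfrac12r_j^2+3\quad(1\le j\le m),\qquad u_s=0\quad\text{for all other groups }s.$$
Since $|\phi_j|\le2$, we have $u_j>0$ for $1\le j\le m$. With $\bar u=\sum_sp_su_s$, we can write
$$v+u_s-\bar u=(1-\pi(\star))\,y_{s,0}+\pi(\star)\,y_{s,1}+\mathbb E_P[\pi(X)\tau_s(X)],$$
where $|y_{s,0}|$, $|y_{s,1}|$ and $|\tau_s|$ are at most $12$.

Let $\omega=(1-\varepsilon)/4$, and let $P_0,P_1$ be any laws on the cube. The action is an independent fair coin. A member of group $s$ is of one of three kinds:

- With probability $\omega$, we have $X=\star$ and $Y(a)=y_{s,a}/12$.
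- With probability $\omega$, we have $X\sim P$, $Y(0)=0$ and $Y(1)=\tau_s(X)/12$.
- With probability $1-2\omega$, we have $X\sim P_{\min(s,1)}$ and $Y(0)=Y(1)=0$.

With $c_0=\omega/12$, this gives $V_s=c_0(v+u_s-\bar u)$, whatever $P_0$ and $P_1$ are. Since $u_0=0$,
$$U_\lambda=c_0\Big(v-\lambda\max_{1\le j\le m}u_j\Big),\qquad\Delta(Q)=(1-2\omega)\,\mathrm{TV}(P_0Q,P_1Q).\tag{4}$$

The next lemma shows that serving all penalties requires estimating the vector $\Theta(x)\in\mathbb R^m$ with coordinates $\Theta_j(x)=x_{j-1}/(x_{j-1}+x_j)$.

**Lemma 4.** *Each $U_\lambda$ has a maximizer $\pi_\lambda$ among all policies. For every encoder $Q$ and all heads $(g_\lambda)$, there is a map $\hat\Theta$ with*
$$\int_0^1\big[U_\lambda(\pi_\lambda)-U_\lambda(g_\lambda\circ Q)\big]d\lambda\ge\frac{c_0\kappa}{8m}\,\mathbb E_{X\sim P,\,Z\sim Q_X}\|\hat\Theta(Z)-\Theta(X)\|_2^2 .$$

*Proof.* Put $\lambda_0=0$ and $\lambda_j=1/r_j$ for $1\le j\le m$. Then $\lambda_m=1$ and $\lambda_j-\lambda_{j-1}\ge1/(4m)$. Write $\lambda=(1-\theta)\lambda_{j-1}+\theta\lambda_j$ with $\theta\in[0,1]$. By (4),
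$$U_\lambda/c_0\le\mathcal L:=(1-\theta)(v-\lambda_{j-1}u_{j-1})+\theta(v-\lambda_ju_j).$$
For $k\ge1$, the functional $v-\lambda_ku_k$ equals $\kappa\phi_k$ plus a constant. Hence
$$\mathcal L(\pi)=\text{const}+3(1-\theta)\mathbf 1\{j=1\}\pi(\star)+\kappa\,\mathbb E_P\big[\pi(X)(-1)^j(X_{j-1}+X_j)(\theta-\Theta_j(X))\big].$$
On the cube, define $\pi_\lambda=\mathbf 1\{(-1)^j(\theta-\Theta_j)>0\}$. This fixes all $\phi_k$. We now choose $\pi_\lambda(\star)$ so that $\pi_\lambda$ maximizes $\mathcal L$ and $U_\lambda(\pi_\lambda)=c_0\mathcal L(\pi_\lambda)$.

For $2\le k\le m$, we have $u_{k-1}-u_k=(v-v_k)/m$, where
$$v_k=\tfrac12(r_{k-1}+r_k)+m\kappa(r_{k-1}\phi_{k-1}-r_k\phi_k).$$
The last term is at most $8m\kappa=1/(2m)$ in absolute value. So $v_k\in[r_k,r_{k-1}]$, and $1\le v_m\le\dots\le v_2\le2$.

- If $j=1$, set $\pi_\lambda(\star)=1$. Then $v>2$, so $u_1=\max_ku_k$.
- If $j\ge2$, choose $\pi_\lambda(\star)\in[0,1]$ with $v=v_j$. Then $u_{j-1}=u_j=\max_ku_k$.

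In both cases $\pi_\lambda$ has the two required properties. Since $X_{j-1}+X_j\ge2$, every policy satisfies
$$U_\lambda(\pi_\lambda)-U_\lambda(\pi)\ge c_0\big(\mathcal L(\pi_\lambda)-\mathcal L(\pi)\big)\ge2c_0\kappa\,\mathbb E_P\big[|\theta-\Theta_j|\,|\pi-\pi_\lambda|\big].\tag{5}$$

Let $\tilde g_{j,\theta}=g_\lambda$ for odd $j$ and $\tilde g_{j,\theta}=1-g_\lambda$ for even $j$. Define
$$\hat\Theta_j(z)=\int_0^1\tilde g_{j,\theta}(z)\,d\theta,\qquad \mathrm{err}_j(\theta,x,z)=\big|\tilde g_{j,\theta}(z)-\mathbf 1\{\theta<\Theta_j(x)\}\big| .$$
Because $\pi_\lambda$ is $0$ or $1$ on the cube, $|g_\lambda\circ Q-\pi_\lambda|(x)=\int\mathrm{err}_j\,dQ_x$ whenever $\theta\ne\Theta_j(x)$.

Among $[0,1]$-valued functions of $\theta$ with a given integral, the integral against $|\theta-\Theta_j|$ is smallest for the indicator of an interval centered at $\Theta_j$. Therefore
$$\int_0^1|\theta-\Theta_j|\,\mathrm{err}_j\,d\theta\ge\frac14\Big(\int_0^1\mathrm{err}_j\,d\theta\Big)^2\ge\frac14\big(\hat\Theta_j(z)-\Theta_j(x)\big)^2 .$$
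Integrating (5) over each segment $[\lambda_{j-1},\lambda_j]$ and summing over $j$ proves the lemma. ∎

**Proof of the first term.** Let $\mathcal F$ consist of the identity and a constant map. Let $\mathcal H=\{\pi_{i/n^4}:1\le i\le n^4\}$. By the Lipschitz property in $\lambda$, we have $\max_{h\in\mathcal H}U_\lambda(h)\ge U_\lambda(\pi_\lambda)-4n^{-4}$.

Take any $\varepsilon$-safe learner. Its data can be simulated from $N=Kn$ draws of each of $P_0$ and $P_1$. By (4), it satisfies the hypothesis of Theorem 2 on the cube, with $\varepsilon'=\varepsilon/(1-2\omega)<1$.

If $\beta=0$, apply part (a) with $\eta=(1-\varepsilon')/3$. If $\beta>0$, apply part (b) with $\eta=\min\{(1-\varepsilon')/3,\beta\}$. In both cases we obtain a population on which the identity is $\beta$-fair and
$$\mathbb E\,\mathcal E_M(\hat Q)\le1-2\eta,\qquad M\le CK^{3/2}\,\overline M .$$

For fixed $x_0$, the map $(x_1,\dots,x_m)\mapsto\Theta$ is injective. Its Jacobian is triangular, with diagonal entries of absolute value $x_{j-1}/(x_{j-1}+x_j)^2\ge1/9$. So $\Theta(X)$ has density at most $9^m$ under $P$. A Euclidean ball of radius $\rho\sqrt m$ has volume at most $(\sqrt{2\pi e}\,\rho)^m$, and hence probability at most $(38\rho)^m$.

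Choose $\rho=(\eta/M)^{1/m}/38$. By (2), every map $\hat\Theta$ satisfies
$$\mathbb P\big[\|\hat\Theta(Z)-\Theta(X)\|_2>\rho\sqrt m\big]\ge1-\mathcal E_M(\hat Q)-\eta .$$
The right side has expectation at least $\eta$. Lemma 4 now gives
$$\mathbb E\,\mathrm{Reg}\ge\tfrac18c_0\kappa\eta\rho^2-4n^{-4}\ge c\,m^{-2}M^{-2/m}-4n^{-4}.$$
Our choice of $m$ ensures $K^{1/m}\le e$, so $M^{-2/m}\ge c\,\overline M^{-2/m}$. Finally $m^{-2}\overline M^{-2/m}\ge n^{-3}/\lceil\log n\rceil^2$, which absorbs the term $4n^{-4}$ for large $n$. ∎

**Proof of the second term.** This is the standard argument for policy learning (cf. Kitagawa & Tetenov, 2018). Let $X$ be uniform on $d=\lfloor\log_2n\rfloor$ points. Let $\mathcal F$ consist of the identity and a constant map, and let $\mathcal H$ contain all $2^d$ deterministic policies.

All groups have the same law, so every policy has zero envy. The action is a fair coin and $Y(0)=0$. Given $X=x$, the outcome $Y(1)\in\{-1,1\}$ has mean $\delta\chi_x$, where $\chi\in\{-1,1\}^d$ and $\delta=\frac12\sqrt{d/(Kn)}$.

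With $\bar\pi=\int_0^1\hat g_\lambda\circ\hat Q\,d\lambda$, the regret equals $\frac\delta d\sum_x|\bar\pi(x)-\mathbf 1\{\chi_x=1\}|$. Flipping one sign $\chi_x$ changes the law of the data by Kullback–Leibler divergence at most $2Kn\delta^2/d=\frac12$, and hence by total variation at most $\frac12$. Averaging over uniform $\chi$ gives expected regret at least $\delta/4$. ∎

## Appendix C Discussion

**Other value fairness criteria:** With frontier codes, the proof of Theorem 1(i) uses only that $U_\lambda$ is a $3$-Lipschitz function of the group values. The first bound in (i) therefore holds for any measurable family of such criteria, averaged under any known law. This includes max-min fairness. For fixed $K$ and $\beta>0$, the one-parameter family of envy penalties is thus as hard as any such family.

**Scope of the lower bound:** It applies to group-blind encoders that must be fair for every head on every population. It does not apply if only the deployed policies must be fair, as Lemma 1 shows. It need not apply if the covariate laws are known to lie in a restricted model.

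**Scope of the upper bound:** It assumes a known behavioral policy. It is also a statistical statement only: our learner enumerates the architecture, and the frontier code takes time exponential in $K$. For $\beta=0$ and fixed $K\ge8$, we have not closed the factor $(\log n)^{1/(K-1)}$. When $K$ grows more slowly than $\log n$, the bounds also differ by a power of $K$.
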